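# Exp-$\alpha$ Without Heterogeneity: A Critical Temperature in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp-$\alpha$ is an aggregation strategy for Federated Learning (FL) that down-weights clients whose loss falls sharply during local training. A large drop is read as a sign of heterogeneous data, but it can also come from lucky gradient noise. We ask what Exp-$\alpha$ does when luck is the *only* difference between clients, and find a sharp critical temperature $\alpha_c$. For every strongly convex quadratic loss with nondegenerate Gaussian gradient noise, and any number of local steps, we determine how the stationary error depends on the number of clients $N$. Above $\alpha_c$ it vanishes as an explicit power of $N$, which may fall short of linear speedup. Below $\alpha_c$ it *grows* as $\log N$, so adding clients makes the model worse. We then find the exact worst-case threshold and rate over all smooth strongly convex losses, in the regime of small local steps. Neither depends on the smoothness constant. Finally, temperatures that are safe for convex losses can turn strict saddle points into traps. For bounded losses, escape then takes exponentially many rounds in $N$.

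## 1 Introduction

In Federated Learning (FL), clients train copies of a shared model and a server averages the results (McMahan et al., 2017). The standard weights are proportional to dataset size. When all clients have the same data distribution, this average reduces gradient variance by the number of clients, which gives FL its *linear speedup* (Stich, 2019).

The paper *Exp-$\alpha$: Beyond Proportional Aggregation in Federated Learning*, cited below as [EA], proposes weights that respond to local training. For clients of equal size, its strategy is the following.

**Definition 1** *In round $t$, client $i$ takes $E$ SGD steps on its objective $F_i$ from the global model $W^t$ and obtains $W_i^{t+1}$. For a temperature $\alpha>0$, Exp-$\alpha$ sets*

$$W^{t+1}=\sum_{i=1}^N\rho_iW_i^{t+1},\qquad \rho_i\propto\exp\left(\frac{F_i(W_i^{t+1})-F_i(W^t)}{\alpha}\right).\tag{1}$$

A smaller temperature suppresses shifted clients more strongly. It is therefore natural to ask how small $\alpha$ can be before the strategy harms a federation with no shifted clients.

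The analysis in [EA] does not address this. It motivates an idealized rule that gives identical clients equal weights, and its proof of Lemma 1 uses that the weighted gradient noise has mean zero. The implemented weights in Eq. 1 depend on that noise. If all $F_i$ equal $F$, they reduce to $\rho_i\propto e^{F(W_i^{t+1})/\alpha}$, and *the worst local run receives the largest weight*.

The relevant scale can be guessed from a diffusion model. SGD with learning rate $\eta$ and noise covariance $\sigma^2I$ resembles Langevin dynamics at temperature $T=\eta\sigma^2/2$. Its transition density satisfies $p(x,y)e^{(F(y)-F(x))/T}=p(y,x)$, the identity behind the fluctuation theorem of Crooks (1999). The Exp-$\alpha$ weight is thus a power of the likelihood ratio between backward and forward training. At $\alpha=\eta\sigma^2$, the weighted density is symmetric in $x$ and $y$.

In this paper, we prove that training does reverse at this scale, for discrete SGD and finitely many clients. Our contributions are:

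- We give the phase diagram of Exp-$\alpha$ on quadratics. It consists of linear speedup, sublinear speedup, and an error that grows as $\log N$ (Thm. 1).
- We show that a quadratic is the worst smooth strongly convex loss when local steps are small. This gives a sharp threshold and a sharp rate, uniformly in $N$ (Thm. 2).
- We show that Exp-$\alpha$ can be trapped at strict saddles by the noise that normally helps SGD escape them. The range of trapping temperatures grows exponentially in $E$ (Thm. 3).

## 2 Background and Related Works

**Loss-Based Aggregation:** Cho et al. (2020), Ben Mansour et al. (2022), [EA] and Kundroo et al. (2026) give upper bounds for loss-dependent client selection or weighting. Known failures of aggregation rely on heterogeneous clients (Charles & Rush, 2022; Khan, 2026) or on skewed noise (Karimireddy et al., 2021). Our clients are identical and their noise is symmetric. We know of no earlier threshold, or matching lower bound, for the interaction between progress-based weights and local noise.

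**Exponential Weights:** A single round of Eq. 1 is a self-normalized importance sampler. Sums of random exponentials are known to pass from Gaussian to heavy-tailed fluctuations, and then to domination by a few terms (Derrida, 1981; Ben Arous et al., 2005; Chatterjee & Diaconis, 2018). Our one-round estimates adapt these ideas, which also appear in the learning model of Levien & GrandPre (2026). Our threshold comes from feedback between rounds. It lies strictly above the temperature at which the mean weight becomes infinite, the breakdown familiar from risk-sensitive control (Jacobson, 1973). Consensus-based optimization uses exponential weights of the opposite sign (Pinnau et al., 2017).

**Saddle Points:** Nondegenerate noise usually drives stochastic gradient methods away from strict saddles (Pemantle, 1990; Jin et al., 2017). Ziyin et al. (2022) give counterexamples with state-dependent noise, whereas the noise in Thm. 3 is additive and isotropic. Our proof of Thm. 1 borrows the coupling of two nearby trajectories from Jin et al. (2017). Its comparison of entrance and exit probabilities, and the use of an optimal noise path in Thm. 2, follow the approach of Freidlin & Wentzell (1984).

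## 3 Going Below the Critical Temperature

Sec. 3.1 states the assumptions. Sec. 3.2 gives the phase diagram, Sec. 3.3 treats the worst strongly convex loss, and Sec. 3.4 treats saddle points. Proofs are in the Appendix.

### 3.1 Noisy Aggregation: Assumptions and Notations

**Assumption 1** *All $N$ clients participate in every round and have the same objective $F\in C^2(\mathbb R^d)$, with $\|\nabla^2F\|\le L$. The learning rate is constant and $\eta L<1$.*

**Assumption 2** *A local step is $w\leftarrow w-\eta(\nabla F(w)+\xi)$, where $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. The noise is independent across steps and clients.*

**Assumption 3** *$F$ is $\mu$-strongly convex, with minimizer $W^*$ and minimum $F^*$.*

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma^2=\|\Sigma\|$. For a quadratic with Hessian $H\succ0$, put $X=H^{1/2}(W-W^*)$, so that $F(W)-F^*=\frac12|X|^2$. Local training from $X$ ends at a point with law $\mathcal N(AX,S)$, where

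$$A=(I-\eta H)^E,\qquad S=\eta^2H^{1/2}\sum_{k=0}^{E-1}(I-\eta H)^k\,\Sigma\,(I-\eta H)^kH^{1/2}.$$

We define the *critical temperature*

$$\alpha_c=\lambda_{\max}\big((I-A)^{-1}S\big).\tag{2}$$

If $\Sigma=\sigma^2I$, it is the maximum over the eigenvalues $h$ of $H$ of

$$\alpha_c(h)=\eta\sigma^2\,\frac{1+(1-\eta h)^E}{2-\eta h}.\tag{3}$$

Since $0\prec A\prec I$ and $S$ is monotone in $\Sigma$, we always have $\|S\|<\alpha_c\le\eta\sigma^2$. For $E=1$, $\alpha_c=\eta\sigma^2$.

### 3.2 Noisy Aggregation: The Phase Diagram

**Theorem 1** *Let Assumptions 1–3 hold and let $F$ be quadratic. For each $N$, Exp-$\alpha$ has a unique stationary law $\pi_N$ and converges to it in total variation from every starting point. Let $W\sim\pi_N$ and $N\to\infty$, with all other parameters fixed. The following limits hold in probability.*

*(i) If $\alpha>\alpha_c$, then*

$$\frac{\log(F(W)-F^*)}{\log N}\to-\min\left\{1,\ 2-\frac{2\|S\|}{\alpha}\right\}.$$

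*(ii) If $\alpha<\alpha_c$, then*

$$\frac{X^\top(I-A)X}{2\log N}\to\alpha_c .$$

*In particular, $F(W)-F^*$ lies between $(\alpha_c-o(1))\log N$ and $\big(\frac{\alpha_c}{1-\|A\|}+o(1)\big)\log N$.*

Proportional aggregation has stationary error of order $1/N$. Exp-$\alpha$ keeps this exponent when $\alpha>\max\{\alpha_c,2\|S\|\}$, and has a smaller exponent when $\alpha_c<\alpha<2\|S\|$. Below $\alpha_c$, a large federation does worse than one client training alone. The transition is abrupt, because the limit in (ii) does not depend on how far $\alpha$ is below $\alpha_c$.

For $H=\mu I$, part (ii) gives

$$\frac{F(W)-F^*}{\log N}\to\frac{\alpha_c}{1-(1-\eta\mu)^E}\ \ge\ \frac{\sigma^2}{2\mu E}.\tag{4}$$

This lower bound does not involve $\eta$. Reducing the learning rate cannot remove it until $\alpha_c$ has fallen to $\alpha$.

The same diagram describes every smooth strongly convex loss when the noise is small.

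**Corollary 1.1** *Let Assumptions 1–3 hold, fix $N$, and replace $(\Sigma,\alpha)$ by $(\varepsilon\Sigma,\varepsilon\alpha)$. As $\varepsilon\to0$, the stationary law of $(F(W)-F^*)/\varepsilon$ converges weakly to the law of the error in Thm. 1 with $H=\nabla^2F(W^*)$.*

### 3.3 Noisy Aggregation: The Worst Strongly Convex Loss

Away from the minimizer, the Hessian can change and rotate along a local trajectory. One might expect the safe temperature to grow with $L/\mu$. When the local steps are small, it does not.

**Theorem 2** *Fix $\mu\le L$, the local training time $\tau=\eta E$, and the ratio $\theta=\eta\sigma^2/(2\alpha)$. Put $a=e^{-\mu\tau}$.*

*(i) Suppose $\theta<1/(1+a)$, that is, $\alpha>\frac12\eta\sigma^2(1+e^{-\mu\tau})$. Then*

$$q(\theta):=\frac{a}{1-\theta(1-a^2)}<1 .$$

*For each $\bar q\in(q(\theta),1)$ there are $E_0$ and $C$, depending only on $(\mu,L,\tau,\theta,\bar q)$, with the following property. If Assumptions 1–3 hold and $E\ge E_0$, then for all $N$ and $t$,*

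$$\mathbb E[F(W^t)]-F^*\le\underbrace{\bar q^{\,2t}\big(F(W^0)-F^*\big)}_{\text{vanishing}}+\underbrace{C\,d\,\eta\sigma^2}_{\text{uniform in }N}.$$

*(ii) The threshold and the rate are sharp. Statement (i) is false for $0<\bar q<q(\theta)$. If $\theta>1/(1+a)$, then for all large $E$ the stationary error is unbounded in $N$ for $F(W)=\frac\mu2|W|^2$ and $\Sigma=\sigma^2I$.*

Proportional aggregation corresponds to $\theta=0$ and has factor $a<q(\theta)$. On identical clients, every finite temperature therefore worsens the worst-case rate.

### 3.4 Noisy Aggregation: Saddle Points

Eq. 3 also makes sense for $h<0$. Reversing training along such a direction turns repulsion into attraction.

**Theorem 3** *Let Assumptions 1–2 hold with $\Sigma=\sigma^2I$. Let $W^\circ$ be a critical point of $F$ with nonsingular Hessian. Fix $\eta$, $E$ and the ratio $\alpha/(\eta\sigma^2)>1$, and suppose that $\alpha<\alpha_c(h)$ for every negative eigenvalue $h$ of $\nabla^2F(W^\circ)$.*

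*For $R>0$, let $\mathcal B$ be the closed ball of radius $R\sqrt\alpha$ about $W^\circ$. For all sufficiently small $\sigma$ and every $1<p<\alpha/(\eta\sigma^2)$,*

$$\sup_{w\in\mathcal B}\mathbb P\big(W^{t+1}\notin\mathcal B\mid W^t=w\big)\le C_pN^{1-p},$$

*where $C_p$ is independent of $N$ and $\sigma$. If $F$ is bounded above, the probability is also at most $Ce^{-cN}$, with $c,C>0$ depending on $\sigma$ but not on $N$.*

For $E\ge2$ and $h<0$ we have $\alpha_c(h)>\eta\sigma^2$, so every nondegenerate saddle has a range of trapping temperatures. Any given ratio above 1 falls in this range once $(1+\eta|h|)^E\ge3\alpha/(\eta\sigma^2)$ for all negative eigenvalues $h$.

Both the noise and the weights are needed for the trap. Without noise, the clients coincide and Exp-$\alpha$ is gradient descent. With proportional weights on a quadratic saddle, an unstable coordinate is Gaussian with variance of order $(1+\eta|h|)^{2Et}/N$, so it escapes in $O(\log N)$ rounds.

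## 4 Examples

**Effect of Local Steps.** Tab. 1 evaluates our formulas for $E=1$ and three values of $E$ used in [EA]. Longer local training lowers the convex threshold slightly and opens the phase of sublinear speedup. It raises the saddle threshold much faster.

Table 1: **Thresholds and errors in units of $\eta\sigma^2$.** The noise is isotropic. The first three rows use $H=\mu I$ and $\eta\mu=0.01$. The last row uses $\eta h=-0.05$.

| | $E=1$ | $E=20$ | $E=40$ | $E=160$ |
|---|---|---|---|---|
| Critical temperature $\alpha_c$ | 1 | 0.91 | 0.84 | 0.60 |
| Sublinear speedup for $\alpha$ in | none | none | none | (0.60, 0.96) |
| Error$/\log N$ below $\alpha_c$ | 100 | 5.0 | 2.5 | 0.75 |
| Saddle traps for $\alpha$ in | none | (1, 1.8) | (1, 3.9) | (1, 1199) |

**Decoupling the Score.** Suppose each client computes its weight from a second, independent local run. This is ordinary sample splitting; Kuruzov et al. (2026) use cross-fitting for other FL weights. On a strongly convex quadratic, the next iterate given $X$ and the weights has mean $AX$ and covariance $(\sum_i\rho_i^2)S\preceq S$. The long-run expected error is then at most the single-client value $\frac12\operatorname{tr}[S(I-A^2)^{-1}]$, for every $\alpha$ and $N$. The growth in Thm. 1 is thus caused by scoring and averaging the same run.

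## 5 Conclusion

Exp-$\alpha$ treats progress due to noise in the same way as progress due to heterogeneity. This puts a sharp lower limit on its temperature, beyond which more clients give a larger error. Near saddle points, the limit grows exponentially with the number of local steps. Our results assume identical objectives, additive Gaussian noise and a constant learning rate. The case $\alpha=\alpha_c$ remains open, as does the worst non-quadratic loss for large local steps.

## 6 Reproducibility Statement

We ran no experiments. Tab. 1 follows from Thms. 1 and 3 and Eqs. 3–4. The external results used in the proofs are stated in Appendix A.1.

# A Appendix

## A.1 Lemmas

We use four published results. In (R1) and (R2), the $\xi_i$ are i.i.d. real random variables.

- **(R1)** If $\mathbb E\xi_1=0$ and $1\le p\le2$, then $\mathbb E|\sum_{i\le N}\xi_i|^p\le2N\,\mathbb E|\xi_1|^p$ (von Bahr & Esseen, 1965). If instead $p>2$, then $\mathbb P(|\sum\xi_i|>u)\le C_pNu^{-p}\mathbb E|\xi_1|^p+2\exp(-c_pu^2/(N\mathbb E\xi_1^2))$ (Fuk & Nagaev, 1971).
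- **(R2)** Let $\mathcal Q(\xi;u)=\sup_b\mathbb P(\xi\in[b,b+u])$. Then $\mathcal Q(\sum\xi_i;u)\le C[N(1-\mathcal Q(\xi_1;u))]^{-1/2}$ (Rogozin, 1961).
- **(R3)** A point $z$ of the closed unit ball maximizes a quadratic $f$ on that ball if and only if some $m\ge0$ satisfies $\nabla f(z)=2mz$, $\nabla^2f\preceq2mI$ and $m(1-|z|)=0$. The maximizer is unique if $\nabla^2f\prec2mI$ (Moré & Sorensen, 1983).
- **(R4)** If a Markov chain has a stationary law and mutually equivalent transition laws, it converges to that law in total variation from every point (Doob, 1948).

Lemmas 1–3 concern quadratics. With $B=S^{1/2}$ and independent $Z_i\sim\mathcal N(0,I)$, one round is

$$X^+=G(X)=\sum_i\rho_iY_i,\qquad Y_i=AX+BZ_i,\qquad\rho_i\propto e^{|Y_i|^2/(2\alpha)}.$$

Put $\ell_N=\sqrt{2\log N}$. The lowercase letters $x,x^+,y_i,z_i$ denote $X,X^+,Y_i,Z_i$ divided by $\ell_N$, and $\mathbb P_x$ refers to the chain started at $\ell_Nx$. In these lemmas and in A.2, estimates hold for all large $N$, and $c,C>0$ do not depend on $N$.

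**Lemma 1** *Rounds with many effective clients. Let $\|S\|<\alpha$, and put*

$$M=(I-S/\alpha)^{-1}A,\qquad D=\{x:|BMx|<\alpha\},\qquad\nu=\min\{\tfrac12,\ 1-\|S\|/\alpha\}.$$

*(a) For compact $K\subset D$, $\ \mathbb E|G(X)-MX|+\mathbb E\|\nabla G(X)-M\|\le N^{-c}$ uniformly over $x\in K$.*

*(b) For $0<\delta<\nu$ there is $\varepsilon>0$ such that $\mathbb P(|G(X)-MX|>N^{-\nu+\delta})\le N^{-c}$ uniformly over $|x|\le\varepsilon$.*

*(c) For $0<\delta<\nu$, $\ \sup_{|X|\le1}\mathbb P(|G(X)|\le N^{-\nu-\delta})\to0$.*

Define $f_x(z)=|Ax+Bz|^2/\alpha-|z|^2$. We call $y=Ax+Bz$ a *successor* of $x$ if $z$ maximizes $f_x$ on the closed unit ball. The successor is *extreme* if $|z|=1$.

**Lemma 2** *Rounds on the scale $\ell_N$. Let $y$ be a successor of $x$.*

*(a) Suppose $y$ is the only successor. For each neighborhood $O$ of $y$, we have $\mathbb P_{x'}(x^+\notin O)\le N^{-c}$ uniformly over $x'$ in some neighborhood of $x$.*

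*(b) Suppose $y$ is extreme and $y'=Ax+Bz'$ satisfies $|y'|>|y|$. For each neighborhood $O$ of $y'$ and each $\delta>0$, we have $\mathbb P_{x'}(x^+\in O)\ge N^{1-|z'|^2-\delta}$ uniformly over $x'$ in some neighborhood of $x$.*

Let $\psi(r)=r^2/(2\alpha)$ for $r\le\alpha$ and $\psi(r)=r-\alpha/2$ otherwise. Define

$$\Psi(x)=\psi(|Bx|)-\tfrac12x^\top(I-A)x .$$

**Lemma 3** *A potential. Put $\lambda=1/\max\{\alpha,|By|\}$. Then $y$ is a successor of $x$ if and only if*

$$(I-\lambda S)y=Ax\quad\text{and}\quad\lambda S\preceq I .$$

*Such a successor is extreme if and only if $|By|\ge\alpha$, and it is unique if $\lambda S\prec I$. It satisfies*

$$\Psi(y)\ge\Psi(x)+\tfrac12(y-x)^\top A(y-x).\tag{5}$$

*If $y$ is not extreme and $\|S\|=\alpha$, then $x$ also has an extreme successor. Hence every point has a successor that is unique or extreme.*

The last two lemmas are used for Thm. 2.

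**Lemma 4** *Finitely many clients. Let $\phi_i\ge0$ be i.i.d., and let $\Lambda(s)=\log\mathbb Ee^{s\phi_1}$ be finite near $\theta>0$. If $\rho_i\propto e^{\theta\phi_i}$, then $\mathbb E\sum_{i\le N}\rho_i\phi_i\le\Lambda'(\theta)$.*

Now let $F$ satisfy Assumptions 1 and 3 with $F^*=0$, and put $\bar\Sigma=\Sigma/\sigma^2\preceq I$. For a path $u$ with $u_0=0$ and $\|u\|_{\mathcal H}^2=\int_0^\tau|\dot u_t|^2dt<\infty$, let $y^u$ solve

$$\dot y=-\nabla F(y)+(2\bar\Sigma)^{1/2}\dot u,\qquad y_0=x.$$

Since $\frac d{dt}F(y)\le-|\nabla F|^2+\sqrt2|\nabla F||\dot u|\le\frac12|\dot u|^2$,

$$F(y^u_t)\le F(x)+\tfrac12\|u\|_{\mathcal H}^2.\tag{6}$$

Define $\mathcal V(s)=\sup_u\{sF(y^u_\tau)-\frac12\|u\|_{\mathcal H}^2\}$, which is nonnegative for $s\ge0$.

**Lemma 5** *The optimal noise path. For $0<s<1/(1+a)$ the supremum is attained. Every maximizer satisfies*

$$\tfrac12\|u\|_{\mathcal H}^2\le\frac{s}{1-s}F(x),\qquad F(y_\tau^u)\le q(s)^2F(x).$$

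## A.2 Proof of Theorem 1

**Stationarity.** The chain is Feller and $|X^+|\le\|A\||X|+\max_i|BZ_i|$. It therefore has a stationary law, with $\mathbb E_{\pi_N}|x|\le C$. The laws of $(Y_1,\dots,Y_N)$ from different starting points are equivalent, and $X^+$ is a fixed function of this vector. Thus (R4) gives uniqueness and convergence.

**Maximizers of $\Psi$.** We have $\Psi\to-\infty$ at infinity. By Eq. 2, $\Psi(x)\le\psi(|Bx|)-|Bx|^2/(2\alpha_c)$, with equality exactly when $Sx=\alpha_c(I-A)x$. The set of maximizers is therefore

$$\mathcal M=\{0\}\ \text{ if }\alpha>\alpha_c,\qquad\mathcal M=\{x:Sx=\alpha_c(I-A)x,\ |Bx|=\alpha_c\}\ \text{ if }\alpha<\alpha_c .$$

Steps 1–4 show that $x$ concentrates near $\mathcal M$ under $\pi_N$.

Call $y$ a *fixed point* if it is its own successor. Then $(I-A)y=\lambda Sy$ and $\Psi(y)=\frac12(1/\lambda-\alpha)$. Either $y=0$, or $1/\lambda\ge\alpha$ is an eigenvalue of $(I-A)^{-1}S$. So $\Psi$ takes finitely many values at fixed points, and $0$ is the only fixed point if $\alpha>\alpha_c$.

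**Step 1: leaving $\mathcal M$ is polynomially unlikely.** On $\mathcal M$ we have $\lambda S\preceq I-A\prec I$, so each point of $\mathcal M$ is its own unique successor. The successor relation has a closed graph and is locally bounded. Successors of nearby points are therefore near $\mathcal M$, and are unique by Lemma 3.

Let $U=\{\Psi>\max\Psi-\varepsilon_0\}$. Take $\varepsilon_0$ so small that all points of $\bar U$ have unique successors and all fixed points in $\bar U$ belong to $\mathcal M$. By Eq. 5, the successor of each point of $\bar U$ lies in $U$. Lemma 2(a) and compactness give $c_0>0$ with

$$\sup_{x\in U}\mathbb P_x(x^+\notin U)\le N^{-c_0}.\tag{7}$$

**Step 2: the cost of reaching $U$.** Let $J(x)\in[0,\infty]$ be the infimum of those $\delta>0$ with the following property. For some neighborhood $O$ of $x$, some $C$, and all large $N$,

$$\inf_{x'\in O}\mathbb P_{x'}(\text{the chain visits $U$ within $C\log N$ rounds})\ge N^{-\delta}.$$

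The function $J$ is upper semicontinuous and vanishes on $U$. If $y$ is the unique successor of $x$, Lemma 2(a) gives $J(x)\le J(y)$. In the setting of Lemma 2(b),

$$J(x)\le|z'|^2-1+J(y').\tag{8}$$

Letting $y'\to y$ shows that $J(x)\le J(y)$ for extreme successors too.

From any $x$, follow a sequence of successors that are unique or extreme. By Eq. 5, it is bounded and its increments tend to zero. Any accumulation point $y$ is a fixed point with

$$\Psi(y)\ge\Psi(x),\qquad J(y)\ge J(x).\tag{9}$$

**Step 3: $J$ vanishes everywhere.** Suppose not. Among the fixed points with $J>0$, choose $y$ with the largest value of $\Psi$. Then $y\notin\mathcal M$ and $\alpha<\alpha_c$. By Eq. 9, $J=0$ on $\{\Psi>\Psi(y)\}$. We show that $J(y)=0$ in each of the three cases allowed by Lemma 3.

*Case 1: $b:=|By|\ge\alpha$.* Here $Sy=b(I-A)y$ and $b<\alpha_c$. Choose $v\ne0$ with $Sv=\alpha_c(I-A)v$ and $v^\top y\ge0$. The eigenvalues differ, so $v^\top Sy=v^\top(I-A)y=0$. For small $\varepsilon>0$,

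$$\Psi(y+\varepsilon v)-\Psi(y)=\sqrt{b^2+\varepsilon^2|Bv|^2}-b-\frac{\varepsilon^2|Bv|^2}{2\alpha_c}>0 .$$

Also $|y+\varepsilon v|>|y|$. Eq. 8 gives $J(y)=O(\varepsilon)$, so $J(y)=0$.

*Case 2: $|By|<\alpha=\|S\|$.* By Lemma 3, $y$ has an extreme successor $y'\ne y$. Eq. 5 gives $\Psi(y')>\Psi(y)$, so $J(y)\le J(y')=0$.

*Case 3: $|By|<\alpha$ and $\|S\|<\alpha$.* Here $My=y$, $y\in D$ and $\Psi(y)=0$. The matrix $M$ is positive and self-adjoint for the inner product $\langle v,v'\rangle_A=v^\top Av'$. Whenever $|Bx|\le\alpha$,

$$\Psi(x)=\tfrac12x^\top(S/\alpha-I+A)x=\tfrac12\big\langle x-y,(I-M^{-1})(x-y)\big\rangle_A.\tag{10}$$

This form takes positive values because $\alpha<\alpha_c$. So the largest eigenvalue $m_1$ of $M$ exceeds 1. Let $v$ be a corresponding eigenvector with $|v|_A=1$.

Choose $r>0$ so that the closed $A$-ball of radius $(m_1+1)r$ about $y$ lies in $D\cap\{|Bx|<\alpha\}$. Let $K$ be the concentric ball of radius $r$. Take any $x'$ with $|x'-y|_A\le\varepsilon r$, where $\varepsilon<1$ is small. Run two chains with the same noise, from $X_0=\ell_Nx'$ and $X_0'=X_0+v/N$, for $n=\lceil2\log N/\log m_1\rceil$ rounds.

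Apply Lemma 1(a) along the segment joining the two states, then Markov's inequality and a union bound. With probability $1-o(1)$, for as long as both chains are in $\ell_NK$,

$$X'_{t+1}-X_{t+1}=(M+R_t)(X_t'-X_t),\qquad\|R_t\|\le N^{-c}.$$

If both stayed for $n$ rounds, their $A$-distance would be $(1+o(1))m_1^n/N\ge N/2$. This exceeds the diameter of $\ell_NK$. So at least one chain exits, with probability $1-o(1)$.

The two laws of $(Y_1,\dots,Y_N)$ in the first round are Gaussians at total variation distance $O(N^{-1/2})$. The same bound holds for the two trajectories from round 1 on. Hence the first chain exits within $n$ rounds with probability at least $\frac12-o(1)$.

By Lemma 1(a), with probability $1-o(1)$ this chain obeys $|X_{t+1}-MX_t|\le N^{-c}$ in each of these rounds up to its exit. Its exit point $x$ then satisfies $r<|x-y|_A\le m_1r+o(1)$. The component of $x-y$ in the eigenspaces of $M$ with eigenvalue at most 1 has $A$-norm at most $\varepsilon r+o(1)$.

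For small $\varepsilon$, Eq. 10 places $x$ in a fixed compact subset of $\{\Psi>0\}$. On that set $J=0$. Compactness and the strong Markov property give $J(y)=0$.

**Step 4: concentration.** Fix $R$. By Step 3, compactness and Eq. 7, there is $n=O(\log N)$ with $\mathbb P_x(x_n\in U)\ge\frac12N^{-c_0/2}$ for all $|x|\le R$. For the stationary chain,

$$\tfrac12N^{-c_0/2}\,\pi_N(|x|\le R,\ x\notin U)\le\mathbb P(x_0\notin U,\ x_n\in U)=\mathbb P(x_0\in U,\ x_n\notin U)\le nN^{-c_0}.$$

Since $\pi_N(|x|>R)\le C/R$, we obtain $\pi_N(x\in U)\to1$. As $\varepsilon_0$ can be arbitrarily small, $\operatorname{dist}(x,\mathcal M)\to0$ in probability. If $\alpha<\alpha_c$, then $x^\top(I-A)x=\alpha_c$ on $\mathcal M$. This proves (ii).

**Step 5: the exponent.** If $\alpha>\alpha_c$, then $I-S/\alpha\succ A$, so $M$ is a strict contraction in the $A$-norm. Start from $\pi_N$, so that $x_0\to0$ in probability. Apply Lemma 1(b) for $n=\lceil C\log N\rceil$ rounds, with $C$ large. This gives $|X_n|=O(N^{-\nu+\delta})$ with probability $1-o(1)$. Lemma 1(c) then gives $|X_{n+1}|>N^{-\nu-\delta}$ with probability $1-o(1)$. Both iterates are stationary and $\delta$ is arbitrary, which proves (i). ∎

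## A.3 Proof of Theorem 2

Translate so that $W^*=0$ and $F^*=0$. With $T=\eta\sigma^2/2$, replace $F$ by $F(\sqrt T\,\cdot)/T$. This preserves $\mu$ and $L$, and the weights become proportional to $e^{\theta F}$.

For a continuous path $\omega$ with $\omega_0=0$, let $Y^\omega$ be the result of $E$ steps of

$$w_{k+1}=w_k-\eta\nabla F(w_k)+(2\bar\Sigma)^{1/2}(\omega_{(k+1)\eta}-\omega_{k\eta}),\qquad w_0=x .$$

A local run has the law of $Y^\beta$, where $\beta$ is a standard Brownian motion. Put $\Lambda(s)=\log\mathbb Ee^{sF(Y^\beta)}$. We compare $\Lambda$ with $\mathcal V$. No constant below depends on $d$, $E$, $x$ or the particular $F$.

**Discretization.** Grönwall's inequality gives

$$|Y^\omega-Y^u|\le\sqrt2e^{L\tau}\|\omega-u\|_\infty,\qquad|Y^u-y^u_\tau|\le e^{L\tau}L\eta\int_0^\tau|\dot y^u_t|\,dt .$$

By Eq. 6 and $|\nabla F|^2\le2LF$, the integral is at most $C(\sqrt{F(x)}+\|u\|_{\mathcal H})$. The function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz. We also have $|b^2-b'^2|\le\frac\varepsilon2b'^2+(1+\frac2\varepsilon)(b-b')^2$ for real $b,b'$. Together with Eq. 6, these show that for each $\varepsilon\in(0,\frac14)$ and all $E\ge E_0(\varepsilon)$,

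$$|F(Y^\omega)-F(y^u_\tau)|\le\varepsilon\big(F(x)+\|u\|_{\mathcal H}^2\big)+K_\varepsilon\|\omega-u\|_\infty^2.\tag{11}$$

**Lower bound on $\Lambda$.** Let $u$ attain $\mathcal V(\theta)$. The Cameron–Martin formula and Jensen's inequality give $\Lambda(\theta)\ge\theta\,\mathbb EF(Y^{\beta+u})-\frac12\|u\|_{\mathcal H}^2$. By Eq. 11, Lemma 5 and $\mathbb E\|\beta\|_\infty^2\le4\tau d$,

$$\Lambda(\theta)\ge\mathcal V(\theta)-\tfrac{1+\theta}{1-\theta}\,\varepsilon F(x)-C_\varepsilon d.\tag{12}$$

**Upper bound on $\Lambda$.** Let $u$ be the linear interpolation of $\beta$ on $m=\lceil K_\varepsilon\tau\rceil$ equal intervals. Then $\|u\|_{\mathcal H}^2$ is chi-squared with $md$ degrees of freedom. The remainder $\beta-u$ is independent of $u$ and consists of $md$ independent scalar Brownian bridges. The maximum modulus of each exceeds $r$ with probability at most $2e^{-2mr^2/\tau}$. Hence $\mathbb Ee^{K_\varepsilon\|\beta-u\|_\infty^2}\le3^{md}$.

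For $0<s<1$, put $s'=s/(1-4\varepsilon)$. The definition of $\mathcal V\ge0$ gives

$$sF(y^u_\tau)+\varepsilon\|u\|_{\mathcal H}^2\le\mathcal V(s')+(\tfrac12-\varepsilon)\|u\|_{\mathcal H}^2 .$$

Since $\mathbb Ee^{(1/2-\varepsilon)\|u\|_{\mathcal H}^2}=(2\varepsilon)^{-md/2}$, Eq. 11 yields

$$\Lambda(s)\le\mathcal V(s')+\varepsilon F(x)+C_\varepsilon d.\tag{13}$$

**One round.** Fix $s\in(\theta,1/(1+a))$ with $q(s)<\bar q$. Take $\varepsilon$ so small that $s'<1/(1+a)$. Using a maximizer for $\mathcal V(s')$ as a competitor for $\mathcal V(\theta)$, Lemma 5 gives

$$\mathcal V(s')-\mathcal V(\theta)\le(s'-\theta)q(s')^2F(x).$$

By convexity of $\Lambda$ and Eqs. 12–13,

$$\Lambda'(\theta)\le\frac{\Lambda(s)-\Lambda(\theta)}{s-\theta}\le\frac{(s'-\theta)q(s')^2+2\varepsilon/(1-\theta)}{s-\theta}F(x)+C_\varepsilon d .$$

The coefficient of $F(x)$ tends to $q(s)^2$ as $\varepsilon\to0$. Fix $\varepsilon$ so that it is at most $\bar q^2$. By convexity of $F$ and Lemma 4, the expected loss after aggregation is at most $\Lambda'(\theta)\le\bar q^2F(x)+Cd$. Iterating and undoing the scaling proves (i).

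**Sharpness.** Take $F=\frac\mu2|W|^2$ and $\Sigma=\sigma^2I$. As $E\to\infty$, Eq. 3 gives $\alpha_c/\alpha\to\theta(1+a)$. If this limit exceeds 1, Thm. 1(ii) applies for all large $E$.

If the limit is less than 1, then $M=q_EI$ with $q_E\to q(\theta)$. The law of large numbers and Fatou's lemma give $\liminf_N\mathbb EF(W^1)\ge q_E^2F(W^0)$. Taking $E$ and then $F(W^0)$ large rules out every $\bar q<q(\theta)$. ∎

## A.4 Proof of Theorem 3

Put $\vartheta=\eta\sigma^2/\alpha<1$ and $H=\nabla^2F(W^\circ)$. Define

$$F_\alpha(v)=\big(F(W^\circ+\sqrt\alpha\,v)-F(W^\circ)\big)/\alpha .$$

As $\sigma\to0$, $F_\alpha$ and its gradient converge locally uniformly to $\frac12v^\top Hv$ and $Hv$. In these coordinates, a local run is

$$v_{k+1}=v_k-\eta\nabla F_\alpha(v_k)+\sqrt{\eta\vartheta}\,Z_k,$$

and its weight is $w=e^{F_\alpha(v_E)}$. Smoothness and $\eta L<1$ give

$$F_\alpha(v_{k+1})\le F_\alpha(v_k)+\nabla F_\alpha(v_k)^\top(v_{k+1}-v_k)+\frac{|v_{k+1}-v_k|^2}{2\eta}\le F_\alpha(v_k)+\frac\vartheta2|Z_k|^2 .$$

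Write $Z=(Z_0,\dots,Z_{E-1})$. Uniformly in $\sigma$ and $|v_0|\le R$,

$$w\le Ce^{\vartheta|Z|^2/2},\qquad|v_E|\le C(1+|Z|).\tag{14}$$

By dominated convergence, $\mathbb Ew$ and $\mathbb E[wv_E]$ converge to their values for the quadratic, uniformly over $|v_0|\le R$.

Consider an eigendirection of that quadratic with curvature $h$, and put $a_h=(1-\eta h)^E$. The coordinate of $v_E$ is Gaussian with variance $s_h$, where $hs_h=\vartheta(1-a_h^2)/(2-\eta h)$. Its weighted mean is $a_h/(1-hs_h)$ times the coordinate of $v_0$. Moreover,

$$1-hs_h-a_h=(1-a_h)\big(1-\alpha_c(h)/\alpha\big).$$

For $h>0$ both factors are positive, because $\alpha_c(h)\le\eta\sigma^2<\alpha$. For $h<0$ both are negative, by hypothesis. So every multiplier lies in $(0,1)$.

It follows that, for small $\sigma$, we have $\mathbb Ew\ge c$ and $|\mathbb E[wv_E]|/\mathbb Ew\le(1-c)R$ on the ball. To leave the ball, the empirical mean of $(w,wv_E)$ over the clients must therefore differ from its expectation by a fixed positive amount.

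By Eq. 14, this vector has uniformly bounded $p$th moments for $p<1/\vartheta$. Applying (R1) to each coordinate gives the bound $C_pN^{1-p}$. If $F$ is bounded above, then $w$ is bounded for fixed $\sigma$ and $wv_E$ is sub-Gaussian. Chernoff's bound gives $Ce^{-cN}$. ∎

## A.5 Proof of Lemmas

*Proof of Lemma 1.* Tilting $P=\mathcal N(AX,S)$ by $e^{|Y|^2/(2\alpha)}$ gives $Q=\mathcal N(MX,\tilde S)$. Here $\tilde S=(S^{-1}-I/\alpha)^{-1}$, and $M=(I+\tilde S/\alpha)A$. Put $w=dQ/dP$, $V=Y-MX$ and $\zeta=BMX/\alpha$. Direct calculation gives

$$\log w=\text{const}+\tfrac12|\zeta|^2+\zeta^\top B^{-1}V+\frac{|V|^2}{2\alpha},$$

$$G(X)-MX=\frac{\sum_iw_iV_i}{\sum_iw_i},\qquad\nabla G(X)=\big(I+\operatorname{Cov}_\rho(V)/\alpha\big)A .$$

The constant does not depend on $X$, and $\operatorname{Cov}_\rho$ is the empirical covariance under the weights $\rho_i$.

Let $g$ be a monomial in $V$ of degree at most two. Let $p=1+s$, where $0<s\le s_0<\min\{1,\alpha/\|S\|-1\}$. A Gaussian integral gives

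$$\mathbb E_P|wg|^p=\mathbb E_Q[w^s|g|^p]\le C(1+|\zeta|)^4e^{(s/2+Cs^2)|\zeta|^2},$$

with $C$ uniform over $s\le s_0$. By (R1),

$$\mathbb P\Big(\Big|\frac1N\sum_iw_ig(V_i)-\mathbb E_Qg\Big|>r\Big)\le Cr^{-p}N^{-s}(1+|\zeta|)^4e^{(s/2+Cs^2)|\zeta|^2}.\tag{15}$$

(a) On $K$ we have $|\zeta|^2\le2(1-\varepsilon)\log N$ for some $\varepsilon>0$. Take $s$ small, and then $r=N^{-c}$ with $c$ small. The right side of Eq. 15 is then at most a negative power of $N$. Outside the exceptional events, both errors in (a) are $O(r)$. They are always at most $C(\log N+\max_i|Z_i|^2)$, whose second moment is $O(\log^2N)$. Cauchy–Schwarz completes the bound.

(b) Take $r=N^{-\nu+\delta}$ and $(1-\nu+\delta)^{-1}<p<(1-\nu)^{-1}$. For $|x|\le\varepsilon$, the right side of Eq. 15 is at most $N^{1-p(1-\nu+\delta)+C\varepsilon^2+o(1)}$. The exponent is negative for small $\varepsilon$.

(c) Let $e$ be a unit top eigenvector of $S$, and put $\xi_i=w_i\,e^\top Y_i$. By Eq. 15, $\sum w_i\le2N$ with probability $1-o(1)$. It suffices to show that $\mathcal Q(\sum\xi_i;4N^{1-\nu-\delta})\to0$.

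For $|X|\le1$, the variable $e^\top Y$ is Gaussian with bounded mean and variance $\|S\|$, and $w\ge c\exp((e^\top Y)^2/(2\alpha))$. Thus, uniformly as $u\to\infty$,

$$1-\mathcal Q(\xi_1;u)\ge\min\{\mathbb P(|\xi_1|\le u),\ \mathbb P(|\xi_1|>2u)\}\ge u^{-\alpha/\|S\|-o(1)}.$$

If $\nu<\frac12$, apply (R2) with $u=4N^{\|S\|/\alpha-\delta}$. If $\nu=\frac12$, apply it with a large constant $u$, and cover the given interval by $O(N^{1/2-\delta})$ intervals of length $u$. ∎

*Proof of Lemma 2.* Partition $\mathbb R^d$ into cubes $\Delta$ of small diameter $r$, and put $I_\Delta=\inf_\Delta|z|^2$. For each fixed cube, $\mathbb P(z_i\in\Delta)=N^{-I_\Delta+o(1)}$. With probability at least $1-N^{-c(r)}$, the following hold:

1. Every $z_i$ has norm at most $1+r$, by a union bound.
2. Every cube meeting this ball contains at most $N^{1-I_\Delta+r}$ samples, by Markov's inequality.
3. Every cube with $I_\Delta\le1-r$ contains at least $N^{1-I_\Delta-r}$ samples, by Chebyshev's inequality.

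Let $z^*$ be the maximizer corresponding to $y$, and put $f^*=f_x(z^*)$. Start the round at $x'$ with $|x'-x|\le r$. Sample $i$ has unnormalized weight $N^{|y_i|^2/\alpha}$.

By 1 and 2, for each $b\ge0$ the samples with $f_x(z_i)\le f^*-b$ have total weight at most $N^{1+f^*-b+O(r)}$. All samples together have weight at most $N^{1+f^*+O(r)}$. By 3, the cube containing $(1-r)z^*$ has weight at least $N^{1+f^*-O(r)}$.

(a) Choose $b>0$ small, and then $r$ much smaller. By uniqueness, the set $\{|z|\le1+r:f_x(z)>f^*-b\}$ lies in an arbitrarily small ball about $z^*$. The remaining samples are bounded and carry a vanishing fraction of the weight. Hence $x^+\in O$.

(b) Here $1+f^*=|y|^2/\alpha$. We have $|z'|>1$, since otherwise $f_x(z')>f^*$. Let $\mathcal E_j$ be the event that $|z_j-z'|\le r$ and the other samples satisfy 1 and 2. For small $r$, these $N$ events are disjoint, and each has probability at least $N^{-|z'|^2-\delta}$. On $\mathcal E_j$, sample $j$ has weight at least $N^{|y'|^2/\alpha-O(r)}$, while the others together have at most $N^{|y|^2/\alpha+O(r)}$. For small $r$, therefore, $\rho_j\to1$ and $x^+\in O$. ∎

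*Proof of Lemma 3.* Apply (R3) to $f_x$ and write $\lambda=1/(\alpha(1+m))$. The conditions become

$$z=\lambda By,\qquad\lambda S\preceq I,\qquad1/\lambda=\max\{\alpha,|By|\}.$$

This gives the characterization and the statements on extreme and unique successors. If $|z|<1$, then $\nabla f_x(z)=0$ and $\|S\|\le\alpha$. If also $\|S\|=\alpha$, then $f_x$ is constant along the line through $z$ in a top eigendirection of $S$. That line meets the unit sphere, which gives an extreme successor.

For Eq. 5, note that $\psi(r)\le\frac\lambda2r^2+\frac12(1/\lambda-\alpha)$ for all $r\ge0$, with equality at $r=|By|$. Hence

$$\Psi(v)-\tfrac12(v-x)^\top A(v-x)\le-\tfrac12v^\top(I-\lambda S)v+v^\top Ax+\text{const},$$

with equality at $v=y$. The right side is concave and stationary at $y$. So $y$ maximizes the left side, and comparison with $v=x$ gives Eq. 5. ∎

*Proof of Lemma 4.* Let $w_i=e^{\theta\phi_i}/\mathbb Ee^{\theta\phi_1}$, and let $Q$ be the law of $\phi_1$ tilted by $w_1$. The function $\chi(b)=\mathbb E[N/(b+w_2+\dots+w_N)]$ is non-increasing, and $\mathbb E_Q\chi(w_1)=N\mathbb E\rho_1=1$. Chebyshev's association inequality gives

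$$\mathbb E\sum_i\rho_i\phi_i=\mathbb E_Q[\phi_1\chi(w_1)]\le\mathbb E_Q[\phi_1]\,\mathbb E_Q[\chi(w_1)]=\Lambda'(\theta).\qquad∎$$

*Proof of Lemma 5.* By Eq. 6, the objective is at most $sF(x)-\frac{1-s}2\|u\|_{\mathcal H}^2$. Weak convergence in $\mathcal H$ implies uniform convergence of $u$ and of $y^u$. So a maximizer exists, and $\mathcal V(s)\ge0$ gives the first bound.

Write $g_t=\nabla F(y^u_t)$. We may assume $g_\tau\ne0$, since otherwise $F(y_\tau^u)=0$. The first variation in $u$ gives

$$\dot y=-g+\bar\Sigma p,\qquad\dot p=\nabla^2F(y)\,p,\qquad p_\tau=2s\,g_\tau .$$

Strong convexity gives $0<|p_t|\le2s|g_\tau|e^{-\mu(\tau-t)}$.

The quantity $\mathcal I=p^\top(g-\frac12\bar\Sigma p)$ is conserved. Indeed, with $H_t=\nabla^2F(y_t)$,

$$\dot{\mathcal I}=p^\top H_tg+p^\top H_t(-g+\bar\Sigma p)-p^\top H_t\bar\Sigma p=0 .$$

Its value at time $\tau$ is at least $2s(1-s)|g_\tau|^2$. By Cauchy–Schwarz,

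$$-\frac d{dt}F(y)=\big|g-\tfrac12\bar\Sigma p\big|^2-\tfrac14|\bar\Sigma p|^2\ge\frac{\mathcal I^2}{|p|^2}-\frac{|p|^2}4\ge|g_\tau|^2\Big[(1-s)^2e^{2\mu(\tau-t)}-s^2e^{-2\mu(\tau-t)}\Big].$$

Integrating over $[0,\tau]$,

$$F(x)-F(y_\tau)\ge\frac{|g_\tau|^2}{2\mu}(1-a^2)\Big[\frac{(1-s)^2}{a^2}-s^2\Big].$$

The bracket is positive because $s<1/(1+a)$. Since $|g_\tau|^2\ge2\mu F(y_\tau)$,

$$F(x)\ge\Big(1+(1-a^2)\Big[\frac{(1-s)^2}{a^2}-s^2\Big]\Big)F(y_\tau)=\frac{F(y_\tau)}{q(s)^2}.\qquad∎$$

## A.6 Proof of Corollary 1.1

Put $v=(W-W^*)/\sqrt\varepsilon$. This variable follows Exp-$\alpha$ with parameters $(\Sigma,\alpha)$ on the loss

$$F_\varepsilon(v)=\big(F(W^*+\sqrt\varepsilon\,v)-F^*\big)/\varepsilon .$$

Each gradient step fixes $0$ and contracts by $1-\eta\mu$. Hence

$$|v^+|\le(1-\eta\mu)^E|v|+\eta\max_i\sum_{k<E}|\xi_{i,k}|.$$

Stationary laws therefore exist, are unique by (R4), and are tight uniformly in $\varepsilon$. For each realization of the noise, the one-round map converges locally uniformly to that of $\frac12v^\top Hv$. Every weak limit of the stationary laws is thus stationary for the quadratic, and Thm. 1 identifies it uniquely. The claim follows because $F_\varepsilon$ also converges locally uniformly. ∎
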